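# Cost-independent linear relaxations need nearly quartic size to approximate the four-index bound for hub location with single assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four-index relaxation of the hub location problem with single assignment on $n$ nodes has $O(n^4)$ inequalities. We ask whether a smaller linear relaxation can approximate its bound, when the constraints may depend on the traffic and the capacities but not on the costs. Fix $\delta\in(0,1]$. For a suitable 0-1 traffic matrix and large $n$, every such relaxation with $n^{4-\delta}$ inequalities has a duality gap $\Omega(\delta^3)$ on an instance whose nodes lie on a line. For another 0-1 traffic matrix, with asymmetric routing costs and no capacities, it loses a factor $n^{\delta/7-o(1)}$. Two projection inequalities of Labbé, Yaman and Gourdin close the gap in the first case, and one closes it in the second. With symmetric routing costs and no capacities, $O(n^3)$ inequalities suffice for a factor $O(\log^2 n)$.

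**Key words.** Hub location – Projection inequalities – Extended formulations – Duality gap

## 1. Introduction

In a hub network, traffic is collected at the hub of its origin, carried over a backbone link and delivered from the hub of its destination. The hub location problem with single assignment asks which of $n$ nodes should become hubs, and which hub should serve each other node, so that installation and routing cost as little as possible. Labbé, Yaman and Gourdin [14] study three versions with a complete backbone: uncapacitated (*UHL*), with linear capacities (*LHL*) and with quadratic capacities (*QHL*).

Their comparison of formulations shows a dilemma. The four-index formulation of Skorin-Kapov et al. [20] is strong but has $O(n^4)$ variables. The flow formulation of Ernst and Krishnamoorthy [6] has $O(n^3)$ variables but is weaker. The remedy in [14] is to project out the four-index variables and to separate an exponential family of *projection inequalities* (see also [13]). Another remedy is to strengthen the flow formulation while keeping its size cubic, as Ge et al. [8] do.

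This paper asks how far the second remedy can go. A small relaxation would not have to reproduce the four-index bound to be useful: a relative error tending to zero would be enough. We rule this out for relaxations whose constraints do not involve the costs. They may have arbitrary auxiliary variables and may be tailored to the traffic and the capacities. For fixed $\delta\in(0,1]$, large $n$ and suitable 0-1 traffic matrices, every such relaxation with at most $n^{4-\delta}$ inequalities behaves as follows.

- It has a duality gap $\Omega(\alpha\delta^3)$ on an instance with all nodes on a line, access and routing costs proportional to distance, and any fixed backbone discount factor $\alpha\in(0,1]$. This holds for UHL, and for LHL and QHL whenever a hub can serve one client (Theorem 1).
- For UHL with asymmetric routing costs satisfying the triangle inequality, its bound can be a factor $n^{\delta/7-o(1)}$ below the optimum (Theorem 2).

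On all these instances, at most two projection inequalities give the optimal value, so the four-index relaxation has no gap. We also show that asymmetry is necessary for the polynomial loss (Propositions 4 and 5).

We know of no earlier lower bound on the size of relaxations that approximate the four-index bound. Our model is that of Chan et al. [5], which builds on Yannakakis [21] and Braun et al. [3]. The closest results are those of [5] and of Kothari et al. [12], which transfer gaps of the Sherali–Adams hierarchy to all small linear programs. They lose a constant factor in the exponent, so they do not separate $n^3$ from $n^4$. Polynomial lower bounds for exact formulations of other problems appear in [4, 18].

Our results are asymptotic, with unoptimized constants. They do not cover formulations that put the distances in the constraints, such as that of Meier and Clausen [16].

Section 2 defines the problem and the relaxations. Section 3 treats instances on a line and Section 4 treats asymmetric costs. Section 5 gives relaxations of cubic size for symmetric costs.

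## 2. Problem definition and relaxations

Let $I$ be the set of nodes, with $|I|=n$. The traffic from $i$ to $m$ is $t_{im}$, and $a_i=\sum_m(t_{im}+t_{mi})$. Assigning $i$ to $j$ costs $C_{ij}\ge0$, where $C_{jj}$ is the installation cost of hub $j$. The unit routing costs $R_{jl}\ge 0$ satisfy the triangle inequality, and $R_{jj}=0$. As in [14], they need not be symmetric.

An *assignment* is a map $\pi:I\to I$ with $\pi(\pi(i))=\pi(i)$ for all $i$. Its cost is
$$\mathrm{cost}(\pi)=\sum_i C_{i\pi(i)}+\sum_{i,m}t_{im}R_{\pi(i)\pi(m)}.$$
In UHL all assignments are feasible. In LHL the sum of the $a_i$ over the nodes of each hub is at most $M$. In QHL the backbone traffic entering and leaving the hub is added to this sum.

The formulations of [14] minimize $Cx+Rz$, where $x_{ij}$ indicates that $\pi(i)=j$ and $z_{jl}$ is the traffic from hub $j$ to hub $l\ne j$. These variables satisfy
$$\sum_j x_{ij}=1,\qquad 0\le x_{ij}\le x_{jj},\qquad z_{jl}\ge0. \tag{1}$$
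A *coupling* of two probability vectors is a nonnegative matrix having them as row sums and column sums. The *four-index relaxation* has a coupling $X^{im}$ of the rows $x_i$ and $x_m$ for every commodity $(i,m)$, and requires $z_{jl}\ge\sum_{i,m}t_{im}X^{im}_{jl}$. It implies the projection inequalities [14, Corollary 1]
$$\sum_{j\in S,\,l\in T}z_{jl}\ \ge \sum_{(i,m)\in K'}t_{im}\bigl(x_i(S)+x_m(T)-1\bigr), \tag{2}$$
where $S,T\subseteq I$ are disjoint, $K'$ is a set of commodities and $x_i(S)=\sum_{j\in S}x_{ij}$.

**Definition 1.** Fix the version of the problem, the traffic and the capacity. A *relaxation of size $r$* is a polyhedron $P$, described by $r$ inequalities and any number of equations, together with a point $v^\pi\in P$ for every feasible assignment $\pi$. For each choice of $(C,R)$ there must be an affine objective that equals $\mathrm{cost}(\pi)$ at every $v^\pi$. Its infimum $L$ over $P$ is the *bound*, and $(\mathrm{opt}-L)/\mathrm{opt}$ is the *duality gap*.

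This includes every cost-independent linear system whose projection on $(x,z)$ contains the feasible solutions. We use the standard factorization argument [3, 21].

**Lemma 1.** *For a relaxation of size $r$ there are nonnegative functions $w_0,\dots,w_r$ on the feasible assignments, independent of the costs, with the following property. Whenever the bound is at least $L$, there are $\gamma_s\ge0$ with $\mathrm{cost}-L=\sum_s\gamma_sw_s$.*

*Proof.* Let $w_0=1$, let $w_s(\pi)$ be the slack of inequality $s$ at $v^\pi$, and apply the affine form of Farkas' lemma. □

Both constructions use the same kind of network. There are disjoint sets $U$ of *origins* and $V$ of *destinations*. We set $t_{im}=1$ on $U\times V$ and $t_{im}=0$ elsewhere. The nodes of $N=U\cup V$ are *clients* and the other nodes are *sites*.

For integers $h$ and $p$, we set aside $2h$ disjoint *pools* of $2p$ sites, namely $h$ origin pools and $h$ destination pools. The sites of pool $c$ are written $(c,\kappa,\chi)$, with $\kappa\in[p]=\{1,\dots,p\}$ and $\chi=\pm1$. Two sites that differ only in $\chi$ are *twins*. Given numbers $y_{c\kappa}=\pm1$, the *sign* of the site $(c,\kappa,\chi)$ is $\chi y_{c\kappa}$.

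## 3. A constant gap on a line

Fix $\delta,\alpha\in(0,1]$ and put
$$d=\lceil128/\delta\rceil,\quad \varepsilon=\frac1{3d^3},\quad p=\lceil n^{\delta/8}\rceil,\quad h=\Bigl\lfloor \frac n{4p+2}\Bigr\rfloor,\quad q=8\ln n.$$
Take $|U|=|V|=h$. In the capacitated versions we assume $M\ge2h$, so that a site can serve one client. The asymptotic estimates of this section are uniform in everything except $\delta$ and $\alpha$.

### 3.1. The Instances

An instance is specified by the signs $y$ and by a sign $u_i=\pm1$ for each client. Let $K^+$ be the set of $(i,m)\in U\times V$ with $u_i=u_m=1$. Let $\sigma_{im}$ equal $1$ on $K^+$ and $-1$ on the rest of $U\times V$. Define
$$b_i=\frac\alpha h\sum_{m\in V}\sigma_{im}\quad(i\in U),\qquad b_m=\frac\alpha h\sum_{i\in U}\sigma_{im}\quad(m\in V).$$

We place all nodes in $[-1,1]$. Origin $i$ lies at $b_i$ and destination $m$ lies at $-b_m$. A site of an origin pool lies at its sign, a site of a destination pool lies at minus its sign, and the other sites lie at $1$. Set $R_{jl}=\alpha\,\mathrm{dist}(j,l)$, and $C_{ij}=a_i\,\mathrm{dist}(i,j)$ for $i\ne j$. A hub costs $0$ at a site and $4h^2$ at a client.

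Let $\Omega$ be the following set of feasible assignments. Every site is a hub. A bijection $g$ sends the origins to the origin pools and the destinations to the destination pools. Each client $i$ is assigned to some site $(g(i),\kappa_i,\chi_i)$.

Write $\xi_i$ for the sign of this site. Client $i$ is at distance $1-b_i\xi_i$ from its hub, and the two hubs of commodity $(i,m)$ are at distance $1+\xi_i\xi_m$. Hence, on $\Omega$,
$$\mathrm{cost}(\pi)=2h^2+\alpha\sum_{i\in U,\,m\in V}(1-\sigma_{im}\xi_i)(1-\sigma_{im}\xi_m)\ \le\ 6h^2. \tag{3}$$

**Proposition 1.** *Every instance $(u,y)$ has optimal value $2h^2$. The system (1) with two inequalities (2) has the same value.*

*Proof.* An assignment in $\Omega$ with $\xi=u$ makes every term of the sum in (3) vanish.

Let $S$ and $T$ be the sets of sites located at $1$ and at $-1$. Use (2) for $(S,T,K^+)$ and for $(T,S,(U\times V)\setminus K^+)$. For a point satisfying (1) and these two inequalities, put $\omega_i=x_i(N)$. Put also $\xi_i=x_i(S)-x_i(T)$ for origins and $\xi_i=x_i(T)-x_i(S)$ for destinations. Multiplying the two inequalities by $2\alpha$ and adding gives
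$$Rz\ge\alpha\sum_{i\in U,\,m\in V}\bigl(\sigma_{im}(\xi_i+\xi_m)-\omega_i-\omega_m\bigr)=h\sum_{i\in N}(b_i\xi_i-\alpha\omega_i).$$
Assignments of clients to sites cost $h\sum_{i\in N}(1-\omega_i-b_i\xi_i)$. By (1), the installation cost is at least $4h^2\max_{i\in N}\omega_i\ge2h\sum_{i\in N}\omega_i$. The total is at least $2h^2$. □

**Theorem 1.** *Consider UHL, or LHL or QHL with $M\ge 2h$, with the traffic above. Every relaxation of size at most $n^{4-\delta}$, in the sense of Definition 1, has duality gap at least $\alpha/(9d^3)$ on a fraction $1-o(1)$ of the instances $(u,y)$.*

To prove this, we give the assignments in $\Omega$ signed weights under which the average cost is well below $2h^2$. We then show that every function $w_s$ of Lemma 1 has an almost nonnegative weighted average. The negative weights can be detected only by fixing an origin, a destination and both of their hubs. Each $w_s$ does this for few quadruples, and we leave those quadruples out of the negative part.

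### 3.2. Signed Weights

We write $\mathbb E$ for the average over $\Omega$, and $\xi_W=\prod_{i\in W}\xi_i$. For a client $i$, define
$$\phi_i=1+u_i\xi_i,\qquad \Delta_i=-(1+u_i)\xi_i,\qquad \psi_i=\phi_i+\Delta_i/d.$$
Checking the four values of $(u_i,\xi_i)$ gives
$$0\le\phi_i\le\tfrac d{d-1}\psi_i,\qquad |\Delta_i|\le d\,\psi_i,\qquad|\Delta_i|\le2. \tag{4}$$

Let $B$ be a set of quadruples (origin, origin pool, destination, destination pool) that does not depend on $(u,y)$. A commodity $(i,m)$ is *blocked* if $(i,g(i),m,g(m))\in B$. A *partial assignment* $\tau$ is the restriction of some $\pi\in\Omega$ to a set $Q\subseteq N$. Its weight is
$$\mu(\tau)=\tfrac12\Psi_U+\tfrac12\Psi_V-\varepsilon\sum_{(i,m)}\Delta_i\Delta_m\prod_{i'\in Q\setminus\{i,m\}}\phi_{i'}, \tag{5}$$
where the sum runs over the pairs in $(Q\cap U)\times(Q\cap V)$ that are not blocked, and
$$\Psi_U=\prod_{i\in Q\cap U}\psi_i\prod_{m\in Q\cap V}\phi_m,\qquad \Psi_V=\prod_{i\in Q\cap U}\phi_i\prod_{m\in Q\cap V}\psi_m.$$

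Taking $Q=N$ defines $\mu$ on $\Omega$. Expand $\mu(\pi)=\sum_{W\subseteq N}\mu_W\xi_W$, where $\mu_W$ depends only on $g$, $u$ and $B$. As functions of $\xi_i$, both $\phi_i$ and $\psi_i$ have constant term $1$ and slope in $[-1,1]$. The function $\Delta_i$ has constant term $0$ and slope in $[-2,0]$. Therefore
$$\mu_\emptyset=1,\qquad|\mu_W|\le1+\varepsilon|W|^2\le2^{|W|},\qquad \mu(\pi|_Q)=\sum_{W\subseteq Q}\mu_W\xi_W. \tag{6}$$

**Proposition 2.** *We have $\mathbb E\mu=1$ and $\mathbb E[\mu\cdot\mathrm{cost}]\le2h^2-4\alpha\varepsilon\bigl(|K^+|-|B|/h^2\bigr)$.*

*Proof.* Fix $g$. The $\xi_i$ are then independent and uniform, so $\mu$ has mean $1$. By (6), in the term of (3) for $(i,m)$ we may replace $\mu$ by $\mu(\pi|_{\{i,m\}})$.

Write $\sigma=\sigma_{im}$. The mean of $\phi_i(1-\sigma\xi_i)$ is $1-\sigma u_i$. If $\sigma=1$, this vanishes for both clients. If $\sigma=-1$, it vanishes for a client with $u=-1$, and that client has $\psi=\phi$. So $\Psi_U$ and $\Psi_V$ contribute nothing.

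The mean of $\Delta_i(1-\sigma\xi_i)$ is $\sigma(1+u_i)$. The term thus contributes $-4\alpha\varepsilon$ if $(i,m)$ is in $K^+$ and is not blocked, and $0$ otherwise. On average over $g$, there are $|B|/h^2$ blocked commodities. □

### 3.3. Two Tools

We use the hypercontractive inequality [17, Theorem 9.21]. It states that a polynomial $F$ of degree at most $k$ in independent uniform signs satisfies
$$\|F\|_{q'}\le(q'-1)^{k/2}\|F\|_2\qquad(q'\ge2). \tag{7}$$
The first tool is the decomposition used in lifting theorems [9, 10, 12].

**Lemma 2.** *Consider a measure of mass at most $1$ on a finite set of sequences of length $\ell$, and let $0<\theta<1$. The set can be partitioned into a remainder of mass at most $n^{-8}$ and at most $1+q\theta^{-\ell}$ pieces. The sequences of a piece agree on a set $Q$ of fixed positions, and the piece has mass at least $n^{-8}\theta^{|Q|}$. Under the normalized measure on a piece, any $k$ positions outside $Q$ take given values with probability at most $\theta^k$.*

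*Proof.* Suppose that the remaining mass $\Lambda$ exceeds $n^{-8}$. Choose an inclusionwise maximal set $Q$ for which some values on $Q$ are taken by remaining sequences of mass at least $\theta^{|Q|}\Lambda$. The empty set qualifies, so $Q$ exists. Remove these sequences as a piece. Maximality gives the last assertion. Each step removes a fraction at least $\theta^\ell$ of the remaining mass, and $e^{-q}=n^{-8}$. This bounds the number of steps. □

The second tool is a level-$k$ inequality, in the spirit of those for global functions in [11]. The twins allow a short direct proof. For a measure $\nu$ on sequences $(\kappa_i,\chi_i)_{i\in J}$ with entries in $[p]\times\{\pm1\}$, a set $W\subseteq J$ and $\kappa'\in[p]^W$, put
$$\hat\nu(W,\kappa')=\sum_{\kappa,\chi:\ \kappa|_W=\kappa'}\nu(\kappa,\chi)\,\chi_W,\qquad\text{where }\chi_W=\prod_{i\in W}\chi_i.$$

**Lemma 3.** *Let $\nu$ be a probability measure that is at most $n^8$ times the uniform one. Suppose that $\nu(\kappa|_W=\kappa')\le\beta^{|W|}$ for all $W$ and $\kappa'$. Then*
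$$A_k:=\sum_{|W|=k}\sum_{\kappa'}\hat\nu(W,\kappa')^2\le e\,(2q\beta)^k.$$

*Proof.* Let $F=\sum_{|W|=k}\hat\nu(W,\kappa|_W)\chi_W$ and $D=\sum_{|W|=k}\hat\nu(W,\kappa|_W)^2$. Then $E_\nu F=A_k$ and $E_\nu D\le\beta^kA_k$. Put $Z=F^2/D$, with $Z=0$ if $D=0$.

Under the uniform measure and for fixed $\kappa$, the function $F$ has degree at most $k$ in $\chi$ and second moment $D$. By (7), the uniform mean of $Z^q$ is at most $(2q)^{kq}$. Since $n^8=e^q$, it follows that $E_\nu Z\le(E_\nu Z^q)^{1/q}\le e(2q)^k$. The Cauchy–Schwarz inequality gives $A_k^2\le E_\nu D\cdot E_\nu Z$, which proves the claim. □

### 3.4. Nonnegative Functions Have Almost Nonnegative Weight

From now on, all $u_i$ and $y_{c\kappa}$ are independent and uniform, and norms refer to this randomness. We apply Lemma 2 twice. The first application reduces an arbitrary function to partial assignments of bounded size.

**Lemma 4.** *Let $w:\Omega\to[0,1]$. There are numbers $\lambda_\tau\ge0$, indexed by the partial assignments of at most $d$ clients and depending only on $w$, such that $\sum_\tau\lambda_\tau\le\mathbb Ew$ and, for every $B$,*
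$$\mathbb E[w\mu]=\sum_\tau\lambda_\tau\mu(\tau)+Y+Y',\qquad\|Y\|_q\le o(1)\,\mathbb Ew,\qquad\|Y'\|_2\le n^{-4}.$$

*Proof.* By the triangle inequality, it suffices to prove this for each fixed $g$ and then average over $g$. An assignment is now a sequence $(\kappa_i,\chi_i)_{i\in N}$. Every measure $\nu$ satisfies
$$\sum_\pi\nu(\pi)\,\xi_W=\sum_{\kappa'}\hat\nu(W,\kappa')\prod_{i\in W}y_{g(i)\kappa'_i}, \tag{8}$$
and different pairs $(W,\kappa')$ give different monomials in $y$. Apply Lemma 2, with $\theta=p^{-1/2}$, to $w$ times the uniform probability measure.

*The remainder.* Let $\nu$ be the measure on the remainder, and let $Y'$ be its contribution to $\mathbb E[w\mu]$. Its density has values in $[0,1]$ and mean at most $n^{-8}$. The functions $p^{|W|/2}\mathbf 1[\kappa|_W=\kappa']\chi_W$ are orthonormal, so Bessel's inequality gives $\sum_{W,\kappa'} p^{|W|}\hat\nu(W,\kappa')^2\le n^{-8}$. For large $n$ we have $\mu_W^2\le4^{|W|}\le p^{|W|}$. Applying (8) for each fixed $u$ yields $\|Y'\|_2^2\le n^{-8}$.

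*A piece.* Let $\tau$ be its fixed part, with domain $Q$, and add its mass to $\lambda_\tau$. This mass lies between $n^{-8}p^{-|Q|/2}$ and $(2p)^{-|Q|}$. Hence $p^{|Q|/2}\le n^8$, and so $|Q|\le d$.

Let $\nu$ be the normalized measure of the piece on the positions $N\setminus Q$. Its density is at most $n^8p^{|Q|/2}(2p)^{-|Q|}\le n^8$. Summing over $\chi$ in the last assertion of Lemma 2 shows that Lemma 3 applies with $\beta=2p^{-1/2}$. By (6),
$$E_\nu\mu-\mu(\tau)=\sum_{\emptyset\ne W\subseteq N\setminus Q}\mu'_W\,E_\nu\xi_W,\qquad \mu'_W=\sum_{Q'\subseteq Q}\mu_{W\cup Q'}\xi_{Q'},$$
and $|\mu'_W|\le3^d2^{|W|}$.

Condition on $u$ and on the signs in the pools $g(Q)$. This fixes all $\mu'_W$. By (8), the difference above is a polynomial in the other signs whose part of degree $k$ has $2$-norm at most $3^d2^k\sqrt{A_k}$. By (7) and Lemma 3, its $q$-norm is at most
$$3^d\sqrt e\,\sum_{k\ge1}\bigl(16q^2p^{-1/2}\bigr)^{k/2}=o(1).$$
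Let $Y$ be the sum of these differences, weighted by the masses of the pieces. □

The second application of Lemma 2 finds the quadruples that must be blocked. This step is the source of the exponent four.

**Lemma 5.** *For $w$ and $\lambda$ as in Lemma 4, there is a set $B_w$ of $O(n^{\delta/4}\log n)$ quadruples, depending only on $w$, such that for every $B\supseteq B_w$,*
$$\sum_\tau\lambda_\tau\mu(\tau)\ge Y''-O(n^{-8}),\qquad\|Y''\|_q\le o(1)\,\mathbb Ew.$$

*Proof.* Group the partial assignments by their numbers of origins and destinations. There are $O(1)$ groups, so we may treat just one. Write each $\tau$ as a sequence $(i_1,\tau(i_1),\dots,i_k,\tau(i_k))$ of length at most $2d$, with the origins first. The two positions holding $i_a$ and $\tau(i_a)$ form *slot* $a$.

Apply Lemma 2 to $\lambda$ with $\theta=n^{-\delta/(8d)}$. There are $O(n^{\delta/4}\log n)$ pieces. The remainder contributes $O(n^{-8})$ in absolute value, because $|\mu(\tau)|=O(1)$.

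In a piece, call a slot *pinned* if both its positions are fixed. For every pinned origin slot and every pinned destination slot, put the two clients and the pools of their sites into $B_w$ as a quadruple. This adds at most $d^2$ quadruples per piece.

Fix a piece. Each position carries a sign: $u_i$ if it holds a client $i$, and the sign of the site otherwise. Pairs of pinned slots are blocked. So throughout the piece
$$\mu(\tau)\ge G:=\tfrac12\Psi_U+\tfrac12\Psi_V-\varepsilon\sum_{(a,b)}|\Delta_a||\Delta_b|\prod_{a'\ne a,b}\phi_{a'},$$
where the factors are indexed by slots, and the sum runs over the origin slots $a$ and destination slots $b$ that are not both pinned.

The quantity $G$ is one and the same function of the signs of the positions for all $\tau$ in the piece. Expand it in the signs of the positions that are not fixed. Its coefficients $G_W$ are $O(1)$ and depend only on the signs of the fixed positions. The mean of $G$ over the piece is therefore
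$$G_\emptyset+\sum_{W\ne\emptyset}G_WP_W,$$
where $P_W$ is the mean over the piece of the product of the signs at the positions in $W$.

*The terms with $W\neq\emptyset$ are small.* The clients of one $\tau$ are distinct, and so are their pools. Hence $P_W$ is a homogeneous multilinear polynomial of degree $|W|\le2d$ in $(u,y)$. The absolute values of its coefficients sum to at most $1$. A given monomial arises only when the first position of $W$ takes one of at most $4d$ values, so each coefficient is at most $4d\theta$ in absolute value. By (7),
$$\|P_W\|_q\le q^d\sqrt{4d\theta}=o(1).$$

*The term $G_\emptyset$ is nonnegative.* It is the mean of $G$ when the positions that are not fixed receive independent uniform signs. Denote such means by bars. They factor over the slots.

Consider a pair $(a,b)$ in the sum, and suppose that $b$ is not pinned. Then $\bar\phi_b=1$, so $\overline{|\Delta_b|}\le2\bar\phi_b$. Applying (4) to the origin slots gives
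$$\overline{|\Delta_a|}\;\overline{|\Delta_b|}\prod_{a'\ne a,b}\bar\phi_{a'}\le2d\Bigl(\frac d{d-1}\Bigr)^{d-1}\bar\Psi_U\le6d\,\bar\Psi_U.$$
If $a$ is not pinned, the same bound holds with $\bar\Psi_V$. There are at most $d^2/4$ pairs, and $\varepsilon\cdot6d\cdot d^2/4=1/2$. Thus $G_\emptyset\ge0$.

Let $Y''$ be the sum of the expressions $\sum_{W\ne\emptyset}G_WP_W$, weighted by the masses of the pieces. □

*Proof of Theorem 1.* Restrict the functions $w_s$ of Lemma 1 to $\Omega$. Discard those that vanish there, and scale the others to have maximum $1$. Let $B=\bigcup_sB_{w_s}$. This set does not depend on $(u,y)$. Since $h^4=\Theta(n^{4-\delta/2})$,
$$|B|=O(n^{4-3\delta/4}\log n)=o(h^4).$$

A random variable exceeds $e$ times its $q$-norm in absolute value with probability at most $e^{-q}=n^{-8}$. By Lemmas 4 and 5, a union bound and Markov's inequality, the following hold with probability $1-o(1)$:
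$$|Y_s+Y_s''|\le o(1)\,\mathbb Ew_s\ \text{ for all }s,\qquad\sum_s|Y'_s|\le n^{-\delta/2}.$$
With probability $1-o(1)$ we also have $|K^+|\ge(1/4-o(1))h^2$.

Take an instance with these properties, and let $L$ be its bound. We may assume $L\ge0$. Write $\mathrm{cost}-L=\sum_s\gamma_sw_s$ on $\Omega$. By (3), each $\gamma_s$ is at most $6h^2$, and $\sum_s\gamma_s\mathbb Ew_s\le6h^2$. Hence
$$\mathbb E[\mu\cdot\mathrm{cost}]-L=\sum_s\gamma_s\mathbb E[w_s\mu]\ge-o(h^2).$$
Proposition 2 now gives $L\le2h^2-(\alpha\varepsilon-o(1))h^2$. By Proposition 1, the duality gap is at least $\alpha\varepsilon/3$ for large $n$. □

## 4. A polynomial gap for asymmetric routing costs

We now consider UHL with $|U|=|V|=n'=\lfloor n/4\rfloor$. For $1\le\rho\le n^{1/7}$, put
$$\eta=\frac1{10\rho},\qquad h=\Bigl\lceil\frac{120}\eta\Bigr\rceil,\qquad p=\Bigl\lfloor\frac{n'}{2h}\Bigr\rfloor,\qquad k=\Bigl\lceil\frac{28\ln n}\eta\Bigr\rceil.$$
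For large $n$ we have $hk^2/p\le n^{-2/5}$, and in particular $k\le p$.

An instance is specified by the signs $y$ and one commodity $(i,m)\in U\times V$. Let $S$ and $T$ be the sets of positive sites in the origin pools and in the destination pools, respectively. Set $R_{jl}=0$ if $j$ is in an origin pool, $l$ is in a destination pool and $(j,l)\notin S\times T$. Set $R_{jl}=1$ for all other $j\ne l$. No two arcs of cost zero are consecutive, so the triangle inequality holds. Finally, $C_{ij}=1$ for $j\notin S$, $C_{ml}=1$ for $l\notin T$, and all other entries of $C$ are zero.

We use the following distributions on assignments, in which every site is a hub. Under $E_0$, one negative site is chosen in each pool. Each origin picks an origin pool, each destination picks a destination pool, and each client is assigned to the chosen site of its pool. All choices are uniform and independent. For a client $i$, the distribution $E_i$ is the same, except that a positive site is chosen in the pool picked by $i$. The same symbols denote the corresponding expectations.

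**Proposition 3.** *In the instance $(y,i,m)$, the cost is always $2$ under $E_0$, and always $1$ under $E_i$ and $E_m$. The optimal value is $1$. The system (1) with one inequality (2) has the same value.*

*Proof.* None of these assignments sends traffic from $S$ to $T$, so only $C$ contributes to their cost. With $K'=\{(i,m)\}$, inequality (2) gives $Rz\ge x_i(S)+x_m(T)-1$. On the other hand, $Cx=2-x_i(S)-x_m(T)$. □

**Theorem 2.** *Let $n$ be large and $1\le\rho\le n^{1/7}$. If a relaxation of UHL with this traffic, in the sense of Definition 1, has bound at least $1/\rho$ on all instances $(y,i,m)$, then its size is $\Omega\bigl(n^4/(\rho^7\log^4n)\bigr)$.*

For size $n^{4-\delta}$ with $\delta\in(0,1]$, this gives the factor $n^{\delta/7-o(1)}$. The proof is a corruption argument in the tradition of [3, 19]. It starts with a fact about one pool.

**Lemma 6.** *Give the sites of a pool nonnegative weights with sum $F$, and let $H$ consist of the $k$ heaviest pairs of twins. Choose the signs in the pool uniformly. With probability at least $1-2n^{-7}$, the negative sites outside $H$ weigh at most $\eta F$ more than all the positive sites.*

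*Proof.* Let $\vartheta$ be the weight of the $k$th heaviest pair. We may assume $\vartheta>0$. By Hoeffding's inequality, except with probability $e^{-k/8}$, the heavier twin is positive in at least $k/4$ pairs of $H$. The positive sites of $H$ then weigh at least $k\vartheta/8$.

Outside $H$, the negative weight minus the positive weight is a sum of independent signs whose squared coefficients total at most $\vartheta F$. Since $(k\vartheta/8+\eta F)^2\ge k\vartheta\eta F/2$, this sum exceeds $k\vartheta/8+\eta F$ with probability at most $e^{-\eta k/4}$. Both probabilities are at most $n^{-7}$. □

*Proof of Theorem 2.* We may assume that the size $r$ is at most $n^4$. Let $w_0,\dots,w_r$ be given by Lemma 1.

*Step 1: choice of the signs.* Take an index $s$, a client $i$ and a pool $c$ that $i$ can pick. Give each site $j$ of $c$ the following weight. It is $1/p$ times the mean of $w_s\mathbf 1[i\text{ picks }c]$ when $j$ is chosen in pool $c$ and all other choices are made as under $E_0$.

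These weights depend only on the signs in the other pools. The negative sites weigh $E_0[w_s\mathbf 1[i\text{ picks }c]]$ in total, and the positive sites weigh $E_i[w_s\mathbf 1[i\text{ picks }c]]$. There are fewer than $n^6$ triples $(s,i,c)$, so some $y$ satisfies the conclusion of Lemma 6 for all of them. Fix this $y$.

Summing over $c$ gives a set $H_{si}$, with $k$ pairs of twins in each pool that $i$ can pick, such that
$$E_0\bigl[w_s\mathbf 1[\pi(i)\notin H_{si}]\bigr]\le(1+\eta)E_iw_s+\eta E_0w_s. \tag{9}$$

*Step 2: few clients are exposed.* Call $s$ *active* if $E_0w_s>0$, and scale each active $w_s$ to have maximum $1$ on the support of $E_0$. Say that an active $s$ *exposes* client $i$ if
$$E_0\bigl[w_s\mathbf 1[\pi(i)\in H_{si}]\bigr]>\eta E_0w_s+n^{-5}.$$

Suppose that $s$ exposes $k$ origins. Let $H$ be the union of their sets $H_{si}$, and let $Z$ be the number of these origins that are assigned to $H$. Under $E_0$, the chosen site of a pool lies in $H$ with probability at most $k^2/p$. So $15$ or more chosen sites lie in $H$ with probability at most $(hk^2/p)^{15}\le n^{-6}$.

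Given any other choice of sites, $Z$ is binomial with mean at most $15k/h\le\eta k/8$. It then reaches $\eta k$ with probability at most $(e/8)^{\eta k}\le n^{-6}$. Hence $E_0[w_sZ]\le\eta kE_0w_s+2kn^{-6}$, which contradicts the exposure of all $k$ origins. Thus $s$ exposes fewer than $k$ origins, and likewise fewer than $k$ destinations.

*Step 3: averaging over the commodities.* Under $E_0$, the event that $\pi(i)\in H_{si}$ and $\pi(m)\in H_{sm}$ has probability $(k/p)^2$. For active $s$, it therefore contributes at most $(k/p)^2$ to $E_0w_s$. Unless $s$ exposes both clients, it contributes at most $\eta E_0w_s+n^{-5}$. Adding (9) for $i$ and for $m$, we obtain
$$(1-3\eta)E_0w_s\le(1+\eta)(E_iw_s+E_mw_s)+n^{-5}+\frac{k^2}{p^2}\,\mathbf 1[s\text{ exposes }i\text{ and }m]. \tag{10}$$
For inactive $s$, this holds without the last two terms.

For the instance $(y,i,m)$, write $\mathrm{cost}-1/\rho=\sum_s\gamma_s^{im}w_s$. By Proposition 3, $\gamma_s^{im}\le2$ for active $s$. Multiply (10) by $\gamma_s^{im}$, sum over $s$ and average over $(i,m)$. Proposition 3 and Step 2 give
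$$(1-3\eta)\Bigl(2-\frac1\rho\Bigr)\le2(1+\eta)\Bigl(1-\frac1\rho\Bigr)+2(r+1)\Bigl(n^{-5}+\frac{k^4}{(pn')^2}\Bigr).$$
The left side exceeds the first term on the right by at least $1/\rho-8\eta=2\eta$. Since $k^4/(pn')^2=O(\rho^6\log^4n/n^4)$, the theorem follows. □

## 5. Relaxations of cubic size for symmetric routing costs

In this section the problem is UHL and $R$ is symmetric. Let $D_R(\cdot,\cdot)$ be the least $R$-cost of a coupling of two probability vectors. This transportation distance is a convex semimetric. The four-index bound is the minimum of $Cx+\sum_{i,m}t_{im}D_R(x_i,x_m)$ over (1).

For the traffic used in Theorem 1, the unavoidable loss is no more than a constant factor.

**Proposition 4.** *For unit traffic from $U$ to $V$, some relaxation of size $O(n^3)$ attains at least one third of the four-index bound for all $C\ge0$ and all symmetric $R$.*

*Proof.* We aggregate commodities as in [6], once by origin and once by destination. Let $\bar x_U$ and $\bar x_V$ be the average rows of $x$ over $U$ and over $V$. Add to (1) a coupling $X^i$ of $x_i$ and $\bar x_V$ for each origin, and a coupling $X^m$ of $\bar x_U$ and $x_m$ for each destination. Require $z\ge|V|\sum_iX^i$ and $z\ge|U|\sum_mX^m$ off the diagonal. Every assignment satisfies these constraints with the product couplings.

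We have
$$D_R(x_i,x_m)\le D_R(x_i,\bar x_V)+D_R(\bar x_U,\bar x_V)+D_R(\bar x_U,x_m).$$
By convexity, the middle term is at most the average over $i$ of the first. So each of the three terms sums to at most $Rz$ over $U\times V$. □

For arbitrary traffic, the loss can be kept polylogarithmic. Thus Theorem 2 has no symmetric counterpart.

**Proposition 5.** *For every traffic matrix, some relaxation of size $O(n^3)$ attains a fraction $\Omega(1/\log^2n)$ of the four-index bound for all $C\ge0$ and all symmetric $R$.*

*Proof.* By [1], there is a nonnegative matrix $t'$ with $O(n)$ nonzero entries such that every undirected cut has $t'$-weight between one and two times its $t$-weight. By [2, 15], for every semimetric $D$ on $I$ there is a nonnegative combination $D'$ of cut semimetrics with $D\le D'\le\Lambda D$, where $\Lambda=O(\log n)$. Hence
$$t\cdot D\le\Lambda\,t'\cdot D\qquad\text{and}\qquad t'\cdot D\le2\Lambda\,t\cdot D. \tag{11}$$

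Add to (1) a coupling $X^{im}$ of $x_i$ and $x_m$ for each nonzero $t'_{im}$, and put $z'=\sum t'_{im}X^{im}$. Require $R'z'\le2\Lambda R'z$ for all semimetrics $R'$. The cone of semimetrics is defined by $O(n^3)$ inequalities, so Farkas' lemma expresses this requirement with $O(n^3)$ nonnegative multipliers.

An assignment $\pi$ satisfies the requirement, by the second part of (11) with $D(i,m)=R'_{\pi(i)\pi(m)}$. For any feasible point, the first part of (11) with $D(i,m)=D_R(x_i,x_m)$ gives
$$Rz\ge\frac{Rz'}{2\Lambda}\ge\frac{t'\cdot D}{2\Lambda}\ge\frac{t\cdot D}{2\Lambda^2}.\qquad\square$$

In the worst case, then, no cost-independent linear relaxation of size $n^{4-\delta}$ can replace the projection inequalities with a vanishing relative error. We leave open whether cubic size gives a constant factor for all traffic matrices when the routing costs are symmetric. We also leave open whether a similar lower bound holds when the constraints may depend on the routing costs.
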